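# Set-Valued Small-Gain Theorems for Input-to-State Safety under Delays, with a Converse for Fading-Memory Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-gain theorem of Wang, Liu, and Jiang derives input-to-state safety (ISSf) of a network from scalar estimates on given safety indicator functions. Its condition is sufficient, and its success depends on the choice of those functions. We replace the scalar gains by a monotone map on compact sets of interface values. Under a set-valued trajectory estimate and an unboundedness observability assumption, we prove ISSf whenever the self-sustaining sets of this map are uniformly bounded at each input level. The result allows time-varying delays, its gain does not depend on the delay bound, and it contains the theorem of Wang, Liu, and Jiang. We then prove a converse for each individual network whose subsystems have bounded states under bounded inputs, forget their initial states, and communicate over links with additive noise. For such a network, three properties are equivalent: ISSf with zero offset and ultimately bounded interface signals, uniformly over all bounded measurable delays; boundedness of the self-sustaining sets, together with their safety at zero input; and the existence of proper local indicator functions satisfying the cyclic small-gain condition. As an application, we compute the exact delay-independent safety margin of a chain of agents with half-spring controllers.

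## I. Introduction

The safety of a large control system is usually verified one component at a time. Input-to-state safety (ISSf) [1], [2] supports this approach by bounding the violation of a constraint in terms of the disturbances that cause it. Its stability counterpart has a mature composition theory. The nonlinear small-gain theorem [3] has been extended to finite networks [4], [5], to abstract families of trajectories [6], to networks with delays [7], [8], and to infinite networks [9], [10]. A recent survey is [11].

Small-gain conditions for ISSf barrier functions were given in [12]. Wang, Liu, and Jiang [13, Theorem 2] proved a trajectory-based version, which is the starting point of this paper. They bound each of several safety indicator functions from below in terms of the others, and they assume an unboundedness observability (UO) property. They conclude ISSf if the gains contract violations around every simple cycle.

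When this test fails, it does not say whether other indicator functions would pass it, or whether the network has a real weakness. The usual necessity results do not settle this. They show that *some* system with the offending gains is unstable [11], [14]. Converse theorems for a *fixed* system are known for linear gains and norm-bounded perturbation operators [15]–[17]. They are also known for asynchronous iterations in discrete time [18], [19].

This paper strengthens [13, Theorem 2] in three respects.

1. **More general gains.** Theorem 1 allows a gain to be a monotone map on compact sets. The cyclic condition becomes a condition on the sets that this map sustains.
2. **Delays.** The conclusion holds under time-varying delays, provided that the subsystem estimates do. The gain is independent of the delay bound $\theta$, and the transient is a fixed function of $t/(1+\theta)$.
3. **A converse for the given network.** Suppose that the subsystems have fading memory (Assumption 3) and that the links carry additive noise. Theorem 2 shows that the new condition is then necessary and sufficient for delay-independent ISSf with ultimately bounded interface signals. It also shows that this property holds exactly when some proper local indicator functions satisfy the hypotheses of [13], with the estimates valid for the isolated subsystems.

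To our knowledge, the equivalence in the third item is new, also for input-to-state stability.

Several ideas in the proofs have earlier sources. The restart induction comes from [3]. Iterating an input-output map on sets is familiar from monotone small-gain theory [20], [21]. Nested product sets are the basis of Bertsekas' asynchronous convergence theorem [22], and we use Tarski's greatest-fixed-point argument [23]. Concatenating worst-case input segments is the method of [15], [16]. The additional steps here are to generate those segments from delayed outputs of the network itself, and to turn the resulting sets into continuous indicator functions.

Section II fixes notation, and Section III gives a motivational example. Section IV states the results, and Section V proves them. Section VI treats half-spring controllers, and Section VII concludes. The appendices contain the technical lemmas.

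## II. Preliminaries

### A. Notations

For $s\in\mathbb R$, let $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$. For a vector partitioned into blocks, $|\cdot|$ is the largest Euclidean norm of a block. Vectors in $\mathbb R^q_+$ have scalar blocks. For them, $\le$ and the maximum $\vee$ act componentwise, and $\mathbf 1=(1,\dots,1)$.

We write $\|f\|_J$ for the essential supremum of $|f|$ on $J$. For $\mathbb R^q_+$-valued $f$, $[f]_J$ is the componentwise essential supremum. Both are zero if $J$ is empty.

The interface space is $\mathbb R^p=\mathbb R^{p_1}\times\dots\times\mathbb R^{p_N}$. Its closed unit ball is $\mathbb B$, and $\mathcal C$ is the family of its nonempty compact subsets. For $A\in\mathcal C$, $A_i$ is the projection onto $\mathbb R^{p_i}$, and $|A|=\max_{\zeta\in A}|\zeta|$. A function is *proper* if its sublevel sets are compact. The classes $\mathcal K$, $\mathcal K_\infty$, and $\mathcal{KL}$ are the usual ones, with $\mathcal{KL}$ functions continuous and nonincreasing in time.

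We use three elementary facts.

- **(P1)** A nondecreasing $\mu:\mathbb R_+\to\mathbb R_+$ with $\mu(0+)=0$ has a $\mathcal K_\infty$ majorant, for example $s+\int_1^2\mu(su)\,du$.
- **(P2)** Let $F(R,T)\ge0$ be nondecreasing in $R$ and nonincreasing in $T$. Suppose that $F(\cdot,0)$ has a $\mathcal K$ majorant and that $F(R,T)\to0$ as $T\to\infty$. Then $F$ has the $\mathcal{KL}$ majorant $Re^{-T}+\int_1^2\!\int_0^1F(Ru,(T-v)^+)\,dv\,du$.
- **(P3)** A decreasing sequence in $\mathcal C$ eventually lies in any given neighborhood of its intersection.

### B. Input-to-State Safety under Delays

Consider
$$\dot x(t)=f\big(x(t),x(t-\tau_1(t)),\dots,x(t-\tau_L(t)),w(t)\big),\qquad z=\varphi(x).\tag{1}$$
The state lies in an open set $\mathcal D\subseteq\mathbb R^n$, and $\varphi:\mathcal D\to\mathbb R^p$ is continuous. We call $z$ the *interface signal*.

A *solution* consists of a delay bound $\theta\in[0,\infty)$, measurable delays $\tau_l:\mathbb R_+\to[0,\theta]$, a measurable essentially bounded input $w$, and a continuous $x:[-\theta,t_m)\to\mathcal D$ with $0<t_m\le\infty$. The function $x$ must satisfy (1) on $[0,t_m)$ in the sense of Carathéodory.

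Given continuous functions $\rho:\mathcal D\to\mathbb R_+$ and $d:\mathbb R^m\to\mathbb R^q_+$, we measure the initial data and the input by
$$r=\max_{-\theta\le s\le0}\rho(x(s)),\qquad \bar d(t)=[d(w(\cdot))]_{[0,t)}.\tag{2}$$

**Definition 1.** A family of solutions is *ISSf* with respect to a continuous $h:\mathbb R^p\to\mathbb R$ if there are $\rho$, $d$, $\beta\in\mathcal{KL}$, $\chi\in\mathcal K$, and an offset $c\ge0$ such that every member satisfies
$$h(z(t))\ge-\max\Big\{\beta\Big(r,\frac t{1+\theta}\Big),\ \chi(|\bar d(t)|),\ c\Big\},\qquad 0\le t<t_m.\tag{3}$$
The system is *delay-independently ISSf* if this holds for the family of all solutions, with all finite $\theta$.

For $\theta=0$, (3) is the property in [13, Definition 1], with $\sigma=-\rho$ and $\psi=-|d|$.

## III. A Motivational Example on the Choice of Indicator Functions

Let $U$ be the rotation of the plane by $\pi/4$, and let $\lambda>0$. Consider
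$$\dot x_1=-x_1+\lambda U(u_{12}+v_{12})+w_1,\qquad \dot x_2=-x_2+u_{21}+v_{21}+w_2.\tag{4}$$
Here $u_{ij}$ is the value of $x_j\in\mathbb R^2$ received by subsystem $i$, and $v_{ij}$ is link noise. Each state should stay in a square, described by $h_i=1-\max\{|x_{i,1}|,|x_{i,2}|\}\ge0$.

Without delays, the eigenvalues of (4) are $-1\pm\sqrt\lambda\,e^{\pm \mathrm i\pi/8}$. The network is therefore exponentially stable for $\lambda<4-2\sqrt2\approx1.17$.

A compositional proof derives each estimate from one subsystem, for arbitrary received signals. Hold $u_{12}$ at a corner of the square $\{h_2=-s\}$. Then $-h_1$ tends to $\lambda\sqrt2(1+s)-1$. The second subsystem reproduces any constant input. Thus, for $\lambda>1/\sqrt2$, no gains for $h_1,h_2$ satisfy the cyclic condition at large $s$.

The auxiliary indicators $-|x_i|$ do better. They admit gains arbitrarily close to $\lambda$ and $1$, which certifies all $\lambda<1$.

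This leaves the range $1\le\lambda<4-2\sqrt2$, where one might hope for a better choice, perhaps a nonconvex one. Theorem 2 shows that no proper local indicator functions work there. It also identifies $\lambda=1$ as the point at which delay-independent safety is lost.

## IV. System Description and Main Results

### A. System Description

**Definition 2.** A *set gain* is a map $G:\mathcal C\times\mathbb R^q_+\to\mathcal C$ that is nondecreasing in both arguments and satisfies
$$\bigcap_kG(A^k,\delta^k)=G\Big(\bigcap_kA^k,\ \lim_k\delta^k\Big)\tag{5}$$
for all nonincreasing sequences $A^k\in\mathcal C$ and $\delta^k\in\mathbb R^q_+$. A set $A\in\mathcal C$ is *self-sustaining at level $\delta$* if $A\subseteq G(A,\delta)$. We write
$$M(\delta)=\bigcup\{A\in\mathcal C: A\subseteq G(A,\delta)\}.\tag{6}$$

The first two assumptions concern a given family of solutions of (1).

**Assumption 1.** There are a set gain $G$, a continuous $d:\mathbb R^m\to\mathbb R^q_+$, and a function $b(\xi,t)=(b_l(\rho_l(\xi),t))_{l=1}^q$, with $b_l\in\mathcal{KL}\cup\{0\}$ and $\rho_l:\mathcal D\to\mathbb R_+$ continuous, such that
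$$\varphi(\xi)\in G\big(\{\varphi(\xi)\},b(\xi,0)\big),\qquad \xi\in\mathcal D.\tag{7}$$
Moreover, every solution in the family satisfies, for $0\le t_0\le t<t_m$,
$$z(t)\in G\Big(z([t_0-\theta,t]),\ b(x(t_0),t-t_0)\vee[d(w)]_{[t_0,t)}\Big).\tag{8}$$

In words, the recent range of the interface signal constrains its present value, up to a decaying transient and the input. We set $\rho=\max_l\rho_l$ and define the vector $b^0=[b(x(\cdot),0)]_{[-\theta,0]}$, which is $b(x(0),0)$ when $\theta=0$.

**Assumption 2 (UO).** There is a nondecreasing $\Lambda:\mathbb R_+\to\mathbb R_+$ such that every solution in the family satisfies, for $0\le t<t_m$,
$$\rho(x(t))\le\Lambda\Big(\max\big\{\rho(x(0)),\ |z([-\theta,t])|,\ |\bar d(t)|\big\}\Big).\tag{9}$$

For the converse, we consider networks
$$\dot x_i=f_i(x_i,u_i+v_i,w_i),\qquad z_i=\varphi_i(x_i),\qquad u_{ij}(t)=z_j(t-\tau_{ij}(t)).\tag{10}$$
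Here $x_i\in\mathbb R^{n_i}$, and $f_i,\varphi_i$ are locally Lipschitz. The vectors $u_i=(u_{ij})$ and $v_i=(v_{ij})$ are indexed by the neighbors $j\ne i$ of $i$. The external input is $(w,v)$, where $v$ is the link noise. The *isolated* subsystem $i$ is the first equation of (10) with $u_i$ treated as a free input.

**Assumption 3 (fading memory).** There are $\beta_f\in\mathcal{KL}$ and a continuous nondecreasing $\Lambda_f$ with $\Lambda_f(R)\ge R$ such that each isolated subsystem satisfies, for $t\ge0$,
$$|x_i(t)|\le\Lambda_f\big(\max\{|x_i(0)|,\|u_i+v_i\|_{[0,t)},\|w_i\|_{[0,t)}\}\big).\tag{11}$$
Moreover, any two of its solutions with the same inputs satisfy
$$|\varphi_i(x_i(t))-\varphi_i(x_i'(t))|\le\beta_f(|x_i(0)|+|x_i'(0)|,t).\tag{12}$$

Stable linear subsystems satisfy Assumption 3. So do incrementally input-to-state stable subsystems [24] that have an equilibrium and a globally Lipschitz $\varphi_i$.

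Such a network has a set gain determined by its dynamics alone. Let $A\in\mathcal C$ and $d=(d_1,d_2)\in\mathbb R_+^2$. Call an input *$(A,d)$-admissible* if $u_{ij}(t)\in A_j$, $|w_i(t)|\le d_1$, and $|v_i(t)|\le d_2$ almost everywhere. Define
$$\Omega_i(A,d)=\bigcap_{T\ge0}\overline{\{\varphi_i(x_i(t)):t\ge T,\ x_i(0)=0,\ \text{input }(A,d)\text{-admissible}\}}.\tag{13}$$
Put $\Omega=\prod_i\Omega_i$ and
$$S(d)=\bigcup\{A\in\mathcal C:A\subseteq\Omega(A,d)\}.\tag{14}$$
Each $\Omega_i$ involves only one isolated subsystem.

### B. Main Results

**Theorem 1.** Let a family of solutions of (1) satisfy Assumptions 1 and 2. Suppose that
$$M(\delta)\text{ is bounded for every }\delta\in\mathbb R^q_+.\tag{15}$$
Then each $M(\delta)$ is nonempty and compact. There are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$ such that every solution in the family satisfies, for $0\le t<t_m$,
$$z(t)\in M\big(b^0\vee\bar d(t)\big),\tag{16}$$
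$$\operatorname{dist}(z(t),M(0))\le\max\Big\{\beta\Big(r,\frac t{1+\theta}\Big),\ \alpha(|\bar d(t)|)\Big\}.\tag{17}$$
If $t_m=\infty$, then also
$$\lim_{t\to\infty}\operatorname{dist}\big(z(t),M(\bar d(\infty))\big)=0.\tag{18}$$
Consequently, the family is ISSf with respect to every continuous $h$, with offset $c=2\max_{M(0)}h^-$. In particular, $c=0$ if $h\ge0$ on $M(0)$.

Condition (15) is an analogue for sets of the monotone bounded invertibility property in [9]. We next recover the scalar theorem. Gains $g_{ij}\in\mathcal K\cup\{0\}$, $i\neq j$, satisfy the *cyclic condition* if, along every simple cycle,
$$g_{i_1i_2}\circ\dots\circ g_{i_ki_1}(s)<s,\qquad s>0.\tag{19}$$
For $m\in\mathbb R^N_+$, put $\Gamma_i(m)=\max_{j\ne i}g_{ij}(m_j)$ and $Q(m)=m\vee\Gamma(m)\vee\dots\vee\Gamma^{N-1}(m)$.

**Corollary 1.** Let $h_i:\mathcal D\to\mathbb R$ be continuous, and let $z_i=h_i(x)^-$, $i=1,\dots,N$. Suppose that $h_i(\xi)^-\le\max\{b_i(\rho_i(\xi),0),e_i\}$ on $\mathcal D$. Suppose also that, along the solutions of a family and for $0\le t_0\le t<t_m$,
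$$z_i(t)\le\max\Big\{b_i(\rho_i(x(t_0)),t-t_0),\ \max_{j\ne i}\max_{t_0-\theta\le s\le t}g_{ij}(z_j(s)),\ \chi_i(\|d_i(w)\|_{[t_0,t)}),\ e_i\Big\}.\tag{20}$$
Here $b_i\in\mathcal{KL}$, $\chi_i\in\mathcal K$, $e_i\ge0$, and $\rho_i,d_i\ge0$ are continuous. If (9) and (19) hold, then
$$z(t)\le Q(b^0)\vee Q\big((\chi_i(\bar d_i(t)))_i\big)\vee Q(e),\tag{21}$$
and (3) holds for $\min_ih_i(x(t))$ with $c=2|Q(e)|$.

**Remark 1.** Corollary 1 contains [13, Theorem 2]. Take $\theta=0$ and, in the notation of that paper, set
$$b_i(s,t)=-\beta_i(-s,t),\quad g_{ij}(s)=-\gamma_{ij}(-s),\quad \rho_i=\sigma_i^-,\quad d_i=(\psi_i^w)^-,\quad e_i=-c_i,$$
with the input gains reflected in the same way. Its Assumption 1 gives the pointwise bound at $t=0$, and it gives (20) by time invariance. Its Assumption 2 gives (9). Then (21) is its componentwise bound, and (3) is its ISSf estimate with $\sigma=\min_i\sigma_i$. This $\sigma$ inherits the UO inequality from the $\sigma_i$.

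The next theorem is the converse. In it, $h$ may depend on the interface values of several subsystems, as an inter-agent distance does.

**Theorem 2.** Let the network (10) satisfy Assumption 3, and let $h:\mathbb R^p\to\mathbb R$ be continuous. The following are equivalent.

**(a)** There are a nondecreasing $\Phi:\mathbb R_+\to\mathbb R_+$ and $\chi\in\mathcal K$ such that every solution with $t_m=\infty$, whatever its delay bound, satisfies
$$\limsup_{t\to\infty}|z(t)|\le\Phi(\|(w,v)\|_{[0,\infty)}),\qquad \liminf_{t\to\infty}h(z(t))\ge-\chi(\|(w,v)\|_{[0,\infty)}).\tag{22}$$

**(b)** $S(d)$ is bounded for every $d\in\mathbb R^2_+$, and $h\ge0$ on $S(0)$.

**(c)** There are continuous proper $V_i:\mathbb R^{p_i}\to\mathbb R_+$ such that $h(z)\ge0$ whenever all $V_i(z_i)$ vanish. There are also $\beta\in\mathcal{KL}$, $\chi\in\mathcal K$, and gains satisfying (19), such that each isolated subsystem satisfies, for all inputs,
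$$V_i(z_i(t))\le\max\Big\{\beta(1+|x_i(0)|,t),\ \max_jg_{ij}(\|V_j(u_{ij})\|_{[0,t)}),\ \chi(\|(w_i,v_i)\|_{[0,t)})\Big\}.\tag{23}$$

**(d)** The network is delay-independently ISSf with $c=0$ and $|\bar d(t)|=\|(w,v)\|_{[0,t)}$, and the first inequality in (22) holds for some nondecreasing $\Phi$.

In (c), one can always take $g_{ij}(s)=s/2$ on every link.

Necessity rests on the following result, which says that delays can reproduce every self-sustaining set. For (10), we use $\rho(\xi)=|\xi|+\Lambda_f(|\varphi(\xi)|)$.

**Theorem 3.** Let Assumption 3 hold, and let $A\in\mathcal C$ satisfy $A\subseteq\Omega(A,d)$. Then there is $r_*$ such that the following hold for all $\varepsilon>0$ and $K>0$.

1. Some solution with $t_m=\infty$, $|w|\le d_1$, and $|v|\le d_2+\varepsilon$ has a limit point of $z(t)$ within $\varepsilon$ of each point of $A$.
2. Some solution with $r\le r_*$, $|w|\le d_1$, and $|v|\le d_2$ passes within $\varepsilon$ of each point of $A$ at a time $t\ge K(1+\theta)$.

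**Remark 2.** Under (c), the indicators $-V_i(\varphi_i(x_i))$ satisfy the hypotheses of [13, Theorem 2] for the delay-free network, with $\sigma_i=-1-|x_i|$. The UO hypothesis follows from (11) and properness. Thus Theorem 2 determines which fading-memory networks that theorem can certify from their isolated subsystems with proper local indicators. Taking $h=-|z|$ gives the corresponding statement for stability.

**Remark 3.** With $d=0$, part 2 of Theorem 3 uses no noise. Hence (3) with $c=0$, assumed only for disturbance-free solutions but for all $\theta$, already forces $h\ge0$ on $S(0)$.

**Example 1.** In (4), let $A\subseteq\Omega(A,d)$, and let $m_i$ be the largest Euclidean norm on $A_i$. Then
$$m_1\le\lambda(m_2+d_2)+d_1,\qquad m_2\le m_1+d_2+d_1.$$
For $\lambda<1$, $S(d)$ is therefore bounded and $S(0)=\{0\}$. For $\lambda\ge1$, constant inputs show that the product of any two equal discs centered at $0$ is self-sustaining. So, for $h=\min\{h_1,h_2\}$, properties (a)–(d) hold exactly when $\lambda<1$.

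**Example 2.** Condition (12) cannot be dropped from Theorem 2. Let the first subsystem be $\dot x_1=x_1-x_1^3$ with $z_1=x_1$. Let the second be
$$\dot x_2=-x_2+u+v,\qquad \dot x_3=-x_3+|u+v-x_2|,\qquad z_2=x_3,$$
where $u$ is a delayed value of $z_1$. Take $h=-z_2$. Since $x_1$ converges to $-1$, $0$, or $1$, we have $\limsup|x_3|\le2\|v\|_{[0,\infty)}$. Thus (11) and (a) hold.

Suppose that (c) holds. Applying (23) and Lemma 3 to the equilibria gives $V_1(\pm1)=0$. Now drive the second subsystem by a square wave with values $\pm1$. Then $V_2(z_2(t))\to0$, while $z_2$ approaches a positive periodic function. So $V_2(\zeta)=0$ for some $\zeta>0$. But $h(1,\zeta)<0$, a contradiction.

## V. Proof of the Main Results

The first two subsections prove Theorem 1, and the third proves Theorem 3. The last two prove Theorem 2. Lemmas 1–3 are stated and proved in the appendices.

### A. Boundedness of the Interface Signal

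By (7), some $M(\delta)$ is nonempty. By Lemma 1, all $M(\delta)$ are then nonempty and compact.

Fix $t\in[0,t_m)$, and let $A=z([-\theta,t])$. Apply (7) at the times in $[-\theta,0]$, and apply (8) with $t_0=0$ at the times in $[0,t]$. Monotonicity gives $A\subseteq G(A,b^0\vee\bar d(t))$. Hence
$$z([-\theta,t])\subseteq M(b^0\vee\bar d(t)),\tag{24}$$
which proves (16).

### B. ISSf of the Overall System

Let $\kappa(s)=s+\max_lb_l(s,0)$, so that $b^0\le\kappa(r)\mathbf 1$.

**Claim 1.** Let $R\ge0$ and $\varepsilon>0$, and let $\delta\in\mathbb R^q_+$ have positive entries. There is $T$ such that
$$r\le R,\quad \bar d(t)\le\delta,\quad t\ge(1+\theta)T\quad\Longrightarrow\quad\operatorname{dist}(z(t),M(\delta))\le\varepsilon.$$

*Proof.* Put $A^0=M(\kappa(R)\mathbf 1\vee\delta)$ and $A^{k+1}=G(A^k,\delta)$. By Lemma 1, these sets decrease to $M(\delta)$. By (P3), some $A^K$ lies within distance $\varepsilon$ of $M(\delta)$.

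By (24), $z([-\theta,t])\subseteq A^0$. By (9), $\rho(x(\cdot))$ is bounded on $[0,t]$ by $R'=\Lambda(\max\{R,|A^0|,|\delta|\})$. Choose $T_0\ge1$ with $b_l(R',T_0)\le\delta_l$ for all $l$, and put $t_k=k(\theta+T_0)-\theta$.

We show by induction that $z(s)\in A^k$ for $t_k\le s\le t$. This holds for $k=0$. If $t_{k+1}\le s\le t$, set $t_0=s-T_0\ge0$. Then $t_0-\theta\ge t_k$, so (8) gives $z(s)\in G(A^k,\delta)=A^{k+1}$.

Since $t_K\le(1+\theta)KT_0$, we may take $T=KT_0$. ∎

Apply Claim 1 with $\delta=\bar d(\infty)+s\mathbf 1$, and let $s\downarrow0$. Lemma 1(iii) gives (18).

To prove (17), let $\mu(s)=\max\{\operatorname{dist}(\zeta,M(0)):\zeta\in M(s\mathbf 1)\}$. By Lemma 1(iii) and (P3), $\mu(0+)=0$. Choose $\alpha_0\in\mathcal K_\infty$ with $\alpha_0\ge\mu$, and set $\alpha(s)=2\alpha_0(2\kappa(s))$. Write $D(t)=\operatorname{dist}(z(t),M(0))$. By (16),
$$D(t)\le\alpha_0\big(\kappa(\max\{r,|\bar d(t)|\})\big).\tag{25}$$

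Let $F(R,T)$ be the supremum of $D(t)$ over all solutions and times with
$$r\le R,\qquad t\ge(1+\theta)T,\qquad D(t)>\alpha(|\bar d(t)|).\tag{26}$$
An empty supremum is zero. By (25), the last inequality in (26) forces $|\bar d(t)|<r$. Hence $F(R,T)\le\alpha_0(\kappa(R))$.

Fix $R$ and $\varepsilon>0$. Choose integers $n_0\le n_1$ with $2\alpha_0(2^{n_0})\le\varepsilon$ and $2^{n_1}\ge R$. For $n_0\le n\le n_1$, apply Claim 1 with level $2^n\mathbf 1$ and tolerance $\alpha_0(2^n)$. Let $T$ be the largest resulting time.

Given (26), let $n\ge n_0$ be the least integer with $|\bar d(t)|\le2^n$. Then $n\le n_1$ and $D(t)\le2\alpha_0(2^n)$. If $n>n_0$, then $2^n<2|\bar d(t)|$, so $D(t)\le\alpha(|\bar d(t)|)$, contrary to (26). Thus $n=n_0$, and $F(R,T)\le\varepsilon$. Now (P2) gives (17).

Finally, let $m=\max_{M(0)}h^-$. By continuity, compactness, and (P1), there is $\alpha_h\in\mathcal K_\infty$ with
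$$h(\zeta)^-\le m+\alpha_h(\operatorname{dist}(\zeta,M(0))).$$
A sum of two terms is at most twice their maximum, so (17) gives (3) with $c=2m$. This proves Theorem 1. ∎

### C. Reproducing a Self-Sustaining Set by Delays

Let $A\subseteq\Omega(A,d)$ and $R_1=\Lambda_f(|A|+|d|+1)$. Say that a set of times *$\varepsilon$-covers* $A$ if each point of $A$ is within $\varepsilon$ of $z(t)$ for some $t$ in the set.

**Claim 2.** For each $\varepsilon>0$, there are $P>0$, $\eta\in(0,1]$, a finite set $\mathcal T\subset(0,P]$, and $(A,d)$-admissible inputs $(u^*,w^*,v^*)$ on $[0,P]$ with the following property. Drive the isolated subsystems by $(u,w^*,v^*)$ with $|u-u^*|\le\eta$. If $|x|\le R_1$ on $[0,P]$, then $\mathcal T$ $\varepsilon$-covers $A$.

*Proof.* Choose a finite $\varepsilon/4$-net of $A$, and choose $T>0$ with $\beta_f(2R_1,T)\le\varepsilon/4$.

Let $\zeta$ be a net point. Since $\zeta_i\in\Omega_i(A,d)$, some admissible input steers subsystem $i$ from $0$ to an output within $\varepsilon/4$ of $\zeta_i$, at a time at least $T$. Keep the last $T$ time units of this input. By (11), the state at the start of this segment has norm at most $R_1$. By (12), the segment therefore steers *every* state of norm at most $R_1$ to an output within $\varepsilon/2$ of $\zeta_i$.

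Now perturb $u$ by at most $\eta\le1$. By (11), all solutions involved stay in the ball of radius $\Lambda_f(R_1)$. By Gronwall's inequality, the terminal output changes by at most $\varepsilon/4$ if $\eta$ is small.

For each net point, run the $N$ segments simultaneously. Concatenate these runs, and let $\mathcal T$ consist of their end times. ∎

We call such inputs a *tour*. After a change on a null set, $u^*_{ij}(t)\in A_j$ for all $t$.

*Proof of Theorem 3, part 1.* Repeat a tour periodically, and apply it to the isolated subsystems from $x(0)=0$. Set $x(t)=0$ for $t<0$. By (11), $|x|\le R_1$. So $kP+\mathcal T$ $\varepsilon$-covers $A$ for every $k\ge0$.

Let $t\in[kP,(k+1)P)$ with $k\ge1$. Let $t'$ be the earliest time in $(k-1)P+\mathcal T$ with $|z_j(t')-u^*_{ij}(t)|\le\varepsilon$. Define
$$\tau_{ij}(t)=t-t',\qquad u_{ij}(t)=z_j(t'),\qquad v_{ij}(t)=v^*_{ij}(t)+u^*_{ij}(t)-u_{ij}(t).$$
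These functions are measurable, with $0\le\tau_{ij}\le2P$ and $|v|\le d_2+\varepsilon$. Since $u+v=u^*+v^*$, the function $x(\cdot+P)$ solves the network (10) with $\theta=2P$. It is bounded and $\varepsilon$-covers $A$ in every period. This proves part 1.

*Proof of part 2.* Choose an integer $n\ge3K+1$, and set $\varepsilon_n=\varepsilon$. For $l=n,\dots,1$, apply Claim 2 with tolerance $\varepsilon_l$. This gives a tour with parameters $P_l,\eta_l$, and we set $\varepsilon_{l-1}=\eta_l$. Let $P=\max\{1,P_1,\dots,P_n\}$. Extend each tour to $[0,P]$ by a constant admissible input.

By (11) and (13), each point of $A$ equals $\varphi(\xi)$ for some $|\xi|\le R_1$. We can therefore choose a piecewise linear history on $[-2P,0]$ in this ball, with $x(0)=0$, such that finitely many times in $[-P,0]$ $\varepsilon_0$-cover $A$.

On $[(l-1)P,lP)$, apply the disturbances of tour $l$. Let $u_{ij}(t)$ be the value of $z_j$ at the earliest covering time of the preceding interval at which that value is within $\varepsilon_{l-1}=\eta_l$ of the planned one. This defines the solution step by step, with measurable delays bounded by $\theta=2P$.

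We have $|u|\le|A|+1$, so (11) keeps $|x|\le R_1$. By Claim 2 and induction, finitely many times in $[(l-1)P,lP]$ $\varepsilon_l$-cover $A$. For $l=n$, these times satisfy
$$\frac t{1+\theta}\ge\frac{(n-1)P}{3P}\ge K.$$
Take $r_*=\max_{|\xi|\le R_1}\rho(\xi)$. ∎

### D. Equivalence of (a), (b), and (d)

*(d) implies (a).* Let $t\to\infty$ in (3).

*(a) implies (b).* Let $A\subseteq\Omega(A,d)$. Part 1 of Theorem 3 with $\varepsilon=1$ gives $|A|\le\Phi(|d|+1)+1$. Hence $S(d)$ is bounded.

If $d=0$ and $\zeta\in A$, the same result gives points $\zeta^\varepsilon$ with $|\zeta^\varepsilon-\zeta|\le\varepsilon$ and $h(\zeta^\varepsilon)\ge-\chi(\varepsilon)$. Letting $\varepsilon\to0$ gives $h(\zeta)\ge0$.

*(b) implies (d).* By Lemma 2(iii),
$$G(A,(s,d))=\Omega(A,d)+s\mathbb B\tag{27}$$
is a set gain with $q=3$. Take $b(\xi,t)=(\beta_f(\rho(\xi),t),0,0)$ and the input measure $(0,|w|,|v|)$. Lemma 2(i), with $a=\varphi(\xi)$ and with $a=z(t_0)$, gives (7) and (8), respectively. By (11), (9) holds with $\Lambda(R)=2\Lambda_f(2R)$.

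It remains to check (15). Suppose that $A\subseteq G(A,(s,d))$, and put $A'=\Omega(A,d)$. Then $A\subseteq A'+s\mathbb B$. Lemma 2(ii) gives $A'\subseteq\Omega(A',d+(0,s))$. Therefore
$$M((s,d))\subseteq S(d+(0,s))+s\mathbb B,\qquad M((0,d))=S(d).\tag{28}$$
So Theorem 1 applies to all solutions, with $M(0)=S(0)$. It gives (3) with $c=0$, and (17) gives the first inequality in (22).

### E. Construction of Local Indicator Functions

*(c) implies (b).* Let $A\subseteq\Omega(A,d)$ and $m_i=\max_{A_i}V_i$. By (13) and (23), $m\le\Gamma(m)\vee\chi(|d|)\mathbf 1$. Lemma 3 gives $m\le Q(\chi(|d|)\mathbf 1)$. Since the $V_i$ are proper, $S(d)$ is bounded. For $d=0$ we get $m=0$, so $h\ge0$ on $A$.

*(b) implies (c).* Use the set gain (27), which satisfies (15) by (28). Write $G_s(A)=G(A,s\mathbf 1)$ and $M_s=M(s\mathbf 1)$. The sets $G_s(A)$ and $M_s=G_s(M_s)$ are products over $i$. Moreover,
$$G_{s'}(A)+(s-s')\mathbb B\subseteq G_s(A),\qquad 0\le s'\le s.\tag{29}$$

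*Step 1: a doubly infinite chain.* We construct compact products $C^k$ and positive nonincreasing numbers $s_k$, $k\in\mathbb Z$, such that
$$C^{k+1}\subseteq C^k,\qquad G_{s_k}(C^k)\subseteq C^{k+1},\qquad\bigcap_kC^k=M_0,\tag{30}$$
with $s_k\to0$ as $k\to\infty$ and $s_k\to\infty$ as $k\to-\infty$.

For $k\ge0$, set $C^0=M_1$, $s_k=1/(k+2)$, and $C^{k+1}=G_{s_k}(C^k)$. By Lemma 1(ii), these sets decrease to $M_0$.

For the negative indices, fix an integer $n\ge1$. The sets $H^0=M_{n+1}$ and $H^{l+1}=G_n(H^l)$ decrease to $M_n$. By (5), the sets $G_{n-1/2}(H^l)$ decrease to $G_{n-1/2}(M_n)$. By (29), $M_n$ contains the $\frac12$-neighborhood of this limit. So (P3) gives an index $L_n$ with
$$G_{n-1/2}(H^{L_n})\subseteq M_n.$$
Let block $n$ be the list $H^0,\dots,H^{L_n}$, with levels $n,\dots,n,n-\frac12$. Place the blocks before $C^0$ in the order $\dots,3,2,1$. Block $n$ is then followed by $M_n$, so (30) holds.

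*Step 2: the functions.* Put $E^{k+1}=G_{s_k/2}(C^k)$. These products decrease with $k$. By (29) and (30),
$$M_0+\tfrac{s_k}2\mathbb B\subseteq E^{k+1},\qquad E^{k+1}+\tfrac{s_k}2\mathbb B\subseteq C^{k+1}.\tag{31}$$
Define
$$V_i(\zeta)=\sum_{k\in\mathbb Z}2^{-k}\min\Big\{1,\ \frac{2\operatorname{dist}(\zeta,E^k_i)}{s_{k-1}}\Big\}.$$
By the first inclusion in (31), the terms with sufficiently negative $k$ vanish on any bounded set. The remaining series converges uniformly, so $V_i$ is continuous. Nestedness and the second inclusion in (31) give
$$\zeta\in E_i^{k+1}\ \Rightarrow\ V_i(\zeta)\le2^{-k-1},\qquad \zeta\notin C_i^k\ \Rightarrow\ V_i(\zeta)\ge2^{1-k}.\tag{32}$$
The second implication shows that $V_i$ is proper. It also shows that $z\in M_0=S(0)$, and hence $h(z)\ge0$, whenever all $V_i(z_i)$ vanish.

*Step 3: the estimate.* The function $s\mapsto\sup\{2^{-k}:s_k/2\le s\}$ is finite and nondecreasing, and it tends to zero as $s\downarrow0$. By (P1), there is $\chi\in\mathcal K_\infty$ with $\chi(s_k/2)\ge2^{-k}$ for all $k$.

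Fix $a\in M_0$. For a solution of the isolated subsystem $i$ and a time $t$, put
$$s=\max\big\{\beta_f(|x_i(0)|+\Lambda_f(|a|),t),\ \|(w_i,v_i)\|_{[0,t)}\big\}.$$
Suppose that $V_i(z_i(t))>0$, and choose $k$ with $2^{-k-1}<V_i(z_i(t))\le2^{-k}$. There are two cases.

- If $\|V_j(u_{ij})\|_{[0,t)}\ge2^{1-k}$ for some neighbor $j$, then $V_i(z_i(t))\le\frac12\|V_j(u_{ij})\|_{[0,t)}$.
- Otherwise, (32) shows that $u_{ij}\in C^k_j$ almost everywhere on $[0,t)$ for all neighbors $j$. Since $a\in C^k$, Lemma 2(i) gives $z_i(t)\in G_s(C^k)_i$. But $z_i(t)\notin E^{k+1}_i$ by (32). Hence $s>s_k/2$, and $V_i(z_i(t))\le2^{-k}\le\chi(s)$.

This proves (23) with $g_{ij}(s)=s/2$ and $\beta(R,t)=\chi\big(\beta_f((1+\Lambda_f(|a|))R,t)\big)$. The proof of Theorem 2 is complete. ∎

## VI. An Application to Half-Spring Control of Agents with Delayed Communication

Half-spring controllers [25] push two agents apart when their distance falls below a threshold. Their safety in the plane, without delays, was established in [13]. We consider a chain of $N\ge2$ agents on a line, each tracking a fixed target $p_i$, so that Assumption 3 holds:
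$$\dot x_i=F_i(x_i,\ u_{i,i-1}+v_{i,i-1},\ u_{i,i+1}+v_{i,i+1})+w_i,\qquad z_i=x_i,\tag{33}$$
$$F_i(x,y,y')=-k_p(x-p_i)+k_s(\ell-x+y)^+-k_s(\ell-y'+x)^+.$$
Here $k_p,k_s,\ell>0$, and terms involving a missing neighbor are omitted. The indicator is $h(z)=\min_i(z_{i+1}-z_i)-d_a$, where $d_a$ is the required spacing.

Without delays and disturbances, (33) is the gradient flow of the strongly convex function
$$\frac{k_p}2\sum_i(x_i-p_i)^2+\frac{k_s}2\sum_i\big((\ell-x_{i+1}+x_i)^+\big)^2.$$
Let $x^*$ be its minimizer.

**Theorem 4.** The network (33) is delay-independently ISSf, with $c=0$ and $|\bar d(t)|=\|(w,v)\|_{[0,t)}$, if and only if $h(x^*)\ge0$. For all bounded delays, every solution with $t_m=\infty$, $v=0$, and $|w|\le\bar w$ satisfies
$$\liminf_{t\to\infty}h(x(t))\ge h(x^*)-\frac{2\bar w}{k_p}.\tag{34}$$
For every $\varepsilon>0$, some solution with bounded delays, $|w|\le\bar w$, and $|v|\le\varepsilon$ has $\liminf_{t\to\infty} h(x(t))\le h(x^*)-2\bar w/k_p+2\varepsilon$.

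*Proof.* As a function of $x$, $F_i$ has slopes between $-(k_p+2k_s)$ and $-k_p$. It is nondecreasing and $k_s$-Lipschitz in each of $y,y'$. These bounds give Assumption 3. Also, for every $m\in\mathbb R$,
$$F_i(x_i^*+m,\ x^*_{i-1}+m,\ x^*_{i+1}+m)=-k_pm.\tag{35}$$

Let $A\subseteq\Omega(A,d)$ and $m=\max_i(\max A_i-x_i^*)$. Suppose that $\eta=k_pm-2k_sd_2-d_1$ is positive. By (35), every admissible input gives $\dot x_i\le-\eta$ at $x_i=x_i^*+m$. Hence $\dot x_i\le-k_p(x_i-\bar x_i)$ for $x_i\ge\bar x_i$, where
$$\bar x_i=x_i^*+m-\frac{\eta}{k_p+2k_s}.$$
So $\max\Omega_i(A,d)\le\bar x_i<x_i^*+m$ for every $i$. This contradicts $A\subseteq\Omega(A,d)$. Arguing in the same way from below gives
$$S(d)\subseteq x^*+\frac{d_1+2k_sd_2}{k_p}\mathbb B.$$

Conversely, let $|m|\le d_1/k_p$. By (35), the constant inputs $u_{ij}=x_j^*+m$, $w_i=k_pm$, and $v_i=0$ drive $x_i$ to $x_i^*+m$. So the box $x^*+(d_1/k_p)\mathbb B$ is self-sustaining, and
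$$S((d_1,0))=x^*+\frac{d_1}{k_p}\mathbb B.$$

In particular, $S(0)=\{x^*\}$. Theorem 2 gives ISSf when $h(x^*)\ge0$, and the constant solution $x^*$ shows that this condition is necessary. The minimum of $h$ on $S((\bar w,0))$ is $h(x^*)-2\bar w/k_p$. Thus (18) and (28) give (34). The last assertion follows from part 1 of Theorem 3, since $h$ is $2$-Lipschitz. ∎

For a comparison, take $N=2$, $p_2-p_1=\ell$, and $v=0$. Without delays, the spacing $\Delta=x_2-x_1$ satisfies $\dot\Delta\ge(k_p+2k_s)(\ell-\Delta)-2\bar w$ whenever $\Delta\le\ell$. Its asymptotic shortfall is therefore at most $2\bar w/(k_p+2k_s)$. With arbitrary bounded delays and vanishingly small link noise, the worst shortfall is $2\bar w/k_p$. Stiffer springs improve the first figure and leave the second unchanged.

## VII. Conclusion

We have extended the trajectory-based ISSf small-gain theorem to set-valued gains and time-varying delays. For fading-memory subsystems with noisy links, the resulting condition characterizes delay-independent ISSf with ultimately bounded interface signals. It also characterizes the existence of proper local indicator functions that pass the cyclic test.

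The converse has two limits. It uses delays that vary abruptly and replay old values, so it says nothing about constant or slowly varying delays. It also fails without fading memory, as Example 2 shows. Theorem 1 is subject to neither limit.

## Appendix A. Fixed Points of a Set Gain

**Lemma 1.** Let $G$ be a set gain satisfying (15), and suppose that some $M(\delta')$ is nonempty.

(i) Every $M(\delta)$ is nonempty and compact, and $G(M(\delta),\delta)=M(\delta)$.

(ii) Let $\delta^k\downarrow\delta$ and $\hat\delta\ge\delta^0$. Then the sets $A^0=M(\hat\delta)$ and $A^{k+1}=G(A^k,\delta^k)$ decrease to $M(\delta)$.

(iii) If $\delta^k\downarrow\delta$, then $\bigcap_kM(\delta^k)=M(\delta)$.

*Proof.* The map $M$ is nondecreasing. Suppose first that $M(\delta)\ne\emptyset$, and let $\bar M$ be its closure, which is compact. Every self-sustaining $A$ satisfies $A\subseteq G(A,\delta)\subseteq G(\bar M,\delta)$. The last set is closed, so $\bar M$ is self-sustaining and equals $M(\delta)$. By monotonicity, $G(M(\delta),\delta)$ is also self-sustaining, so it equals $M(\delta)$.

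Next consider (ii) with $M(\hat\delta)\ne\emptyset$. We have $A^1\subseteq G(A^0,\hat\delta)=A^0$, so the sequence decreases by induction. Its intersection $A^\infty$ is nonempty, and (5) gives $G(A^\infty,\delta)=A^\infty$. Thus $A^\infty\subseteq M(\delta)$. Induction also gives $M(\delta)\subseteq A^k$ for all $k$, so $A^\infty=M(\delta)$.

Taking $\hat\delta=\delta'$ and $\delta^k=0$ shows that $M(0)\neq\emptyset$. Hence all $M(\delta)$ are nonempty, and (i) and (ii) follow. Finally, (i) and (5) show that $\bigcap_kM(\delta^k)$ is self-sustaining at level $\delta$, which gives (iii). ∎

## Appendix B. The Set Gain of a Fading-Memory Network

**Lemma 2.** Let Assumption 3 hold.

(i) If $a\in A$ and the input of subsystem $i$ is $(A,d)$-admissible on $[0,t)$, then
$$\operatorname{dist}(z_i(t),\Omega_i(A,d))\le\beta_f(|x_i(0)|+\Lambda_f(|a|),t).$$

(ii) If $A\subseteq A'+s\mathbb B$, then $\Omega(A,d)\subseteq\Omega(A',d+(0,s))$.

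(iii) The map (27) is a set gain.

*Proof.* (i) Start a second solution at $0$. Apply $u_{ij}=a_j$, $w_i=0$, and $v_i=0$ for a time $T$. Then apply the given input for a time $t$. By (11), the second state has norm at most $\Lambda_f(|a|)$ at time $T$. By (12), its output at time $T+t$ is within the stated distance of $z_i(t)$. As $T\to\infty$, these outputs have a limit point, which belongs to $\Omega_i(A,d)$.

(ii) Choose a Borel nearest-point map onto each compact set $A'_j$. Replace $u_{ij}$ by its image under this map, and add the difference to $v_{ij}$. The sum $u_{ij}+v_{ij}$ is unchanged, and the noise grows by at most $s$.

(iii) By (11) and (13), $\Omega$ has nonempty compact values, and it is nondecreasing. We first show that
$$\bigcap_{\varepsilon>0}\Omega_i(A,d+\varepsilon\mathbf 1)=\Omega_i(A,d).\tag{36}$$
Let $\zeta$ belong to the left side. Fix $T>0$ and $a\in A$, and put $R=\Lambda_f(|A|+|d|+1)$. For each $\varepsilon\in(0,1]$, some $(A,d+\varepsilon\mathbf 1)$-admissible input of duration $T$ steers a state of norm at most $R$ to an output within $\varepsilon$ of $\zeta$.

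Shrink each block of $w_i$ and $v_i$ radially to the levels $d_1$ and $d_2$. This changes the input by at most $\varepsilon$. By (11) and Gronwall's inequality, the change in the terminal output tends to zero with $\varepsilon$. Part (i) now gives
$$\operatorname{dist}(\zeta,\Omega_i(A,d))\le\beta_f(R+\Lambda_f(|a|),T).$$
Letting $T\to\infty$ proves (36).

Now let $A^k\downarrow A$ and $(s^k,d^k)\downarrow(s,d)$. By (P3) and part (ii), for each $\varepsilon>0$ we have $\Omega(A^k,d^k)\subseteq\Omega(A,d+\varepsilon\mathbf 1)$ for large $k$. By (36), the sets $\Omega(A^k,d^k)$ decrease to $\Omega(A,d)$. By (P3), their $s^k$-neighborhoods decrease to $\Omega(A,d)+s\mathbb B$. This is (5). ∎

## Appendix C. Proof of Corollary 1

The following lemma is standard [4], [5]. We include its short proof.

**Lemma 3.** Under (19), if $m,m^0\in\mathbb R^N_+$ and $m\le m^0\vee\Gamma(m)$, then $m\le Q(m^0)$.

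*Proof.* Suppose that $m_{i_0}>Q_{i_0}(m^0)$. We construct indices with $m_{i_l}\le g_{i_li_{l+1}}(m_{i_{l+1}})$. Suppose that $i_0,\dots,i_k$ have been found, with $k\le N-1$. If $m_{i_k}\le m^0_{i_k}$, then $m_{i_0}\le\Gamma^k(m^0)_{i_0}$, which is false. So the hypothesis provides $i_{k+1}$.

All $m_{i_l}$ are positive, and an index repeats within $N$ steps. The first repetition gives a simple cycle that violates (19). ∎

For $A\in\mathcal C$, put $m_j(A)=(\max A_j)^+$. For $\delta=(a,a')\in\mathbb R_+^{N}\times\mathbb R_+^N$, put $m^0_i(\delta)=\max\{a_i,\chi_i(a_i'),e_i\}$. Define
$$G(A,\delta)=\prod_{i=1}^N\Big[0,\ \max\{m_i^0(\delta),\Gamma_i(m(A))\}\Big].$$
This is a set gain, because the scalar gains are continuous and nondecreasing.

The hypotheses of Corollary 1 give Assumptions 1 and 2. The transients occupy the first $N$ coordinates of $\delta$, and the input measures occupy the last $N$. By Lemma 3,
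$$M(\delta)\subseteq\prod_i[0,Q_i(m^0(\delta))],$$
so (15) holds. Since $Q$ preserves componentwise maxima, (16) gives (21).

Finally, apply Theorem 1 with $h(z)=-|z|$. We have $\min_ih_i(x)\ge-|z|$ and $|M(0)|\le|Q(e)|$, which gives the ISSf estimate. ∎
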